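# On Matching the Equilibrium of an SDE Exactly with Finite-Learning-Rate SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with a finite learning rate (LR) is commonly modeled by an Itô SDE. Li, Malladi and Arora (2021) showed that the two processes have different equilibria, by a margin governed by the noise-to-signal ratio. Their argument fixes the noise covariance, as the linear scaling rule does. We ask whether the finite step forces this gap, or whether some other unbiased gradient noise removes it. We prove: (a) For an SDE with isotropic noise and any $\beta$-smooth loss, convex or not, in any dimension, the gap can be removed completely at every LR $\eta\le 2/\beta$. This threshold is sharp. (b) On strongly convex losses, the resulting SGD converges to the SDE equilibrium in $\chi^2$-divergence at the contraction rate of gradient descent, which is also sharp. (c) For other covariances, a matrix noise-to-signal condition is necessary on average, and a pointwise version is sufficient. For scale-invariant losses with nondegenerate tangential noise of constant trace, every small enough LR admits an exact match.

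## 1 Introduction

Much of the theory of SGD studies the equilibrium of an SDE in place of the equilibrium of the algorithm. This substitution is justified for very small LR (Li, Tai and E, 2019). It also underlies the linear scaling rule (LSR) of Goyal et al. (2017), which increases LR and batch size together so that the SDE stays fixed.

Li, Malladi and Arora (2021), henceforth LMA, split the error of the SDE model into a discretization error and a gap due to non-Gaussian noise. For scale-invariant losses, they prove that the equilibria separate once the LR is large compared to the SDE's noise-to-signal ratio (NSR). Their conclusion holds for every shape of the noise, provided that its covariance matches the SDE.

This suggests that a finite step leaves a permanent mark on the equilibrium. However, the update rule of SGD only requires the noise to have mean zero. So it is natural to ask:

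> *Can some unbiased gradient noise cancel the discretization error, so that finite-LR SGD has exactly the equilibrium of the SDE? How large can the LR be?*

The answer gives the reach of the best possible scaling rule, one that may adjust the whole noise distribution. For quadratic losses it follows from a Lyapunov equation. For general losses one might expect cancellation only to finite order in the LR, or only at an LR that shrinks with the dimension. We show that neither restriction is needed. Our contributions are:

1. For isotropic SDE noise, exact cancellation is possible up to $\eta=2/\beta$, the stability threshold of gradient descent (GD). The noise is sub-Gaussian, and its covariance is explicitly controlled (Theorem 4.1).
2. This SGD inherits the convergence rate of GD, with no bias (Theorem 4.1). With real minibatches followed by a mean-zero correction, we obtain a sharp scaling rule that starts linearly and saturates at $2/\beta$ (Corollary 4.3).
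3. For anisotropic and parameter-dependent noise, we give necessary conditions and sufficient conditions that refine the NSR test of LMA, including for scale-invariant losses (Section 5).

The noise in these results is designed. We do not claim that natural minibatch noise has this form, or that the designed noise is cheap to generate.

## 2 Preliminaries and Overview

Let $F$ be the objective on $\mathbb R^d$, including any weight decay, and let $H=\nabla^2F$. Consider

$$dX_t=-\nabla F(X_t)\,dt+\overline\Sigma(X_t)^{1/2}\,dW_t. \tag{1}$$

An *equilibrium* is a stationary law $\pi$ under which $|x|^2$, $|\nabla F|^2$ and $\operatorname{Tr}\overline\Sigma$ are integrable. Throughout, $X\sim\pi$ and $Z\sim N(0,I)$ are independent. Functions inside expectations are evaluated at $X$ unless shown otherwise. By Itô's formula, every $\psi\in C^2$ with bounded Hessian satisfies

$$\mathbb E\langle\nabla F,\nabla\psi\rangle=\tfrac12\mathbb E\operatorname{Tr}[\overline\Sigma\,\nabla^2\psi]. \tag{2}$$

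We write $\overline G=\mathbb E|\nabla F|^2$ and $\overline N=\mathbb E\operatorname{Tr}\overline\Sigma$, and call $\overline N/\overline G$ the NSR. We write SGD as

$$x_{k+1}=x_k-\eta\big(\nabla F(x_k)+\xi_k\big). \tag{3}$$

A *noise model* measurably assigns a mean-zero law to each $x$, and $\xi_k$ is drawn afresh from the law assigned to $x_k$. Minibatch SGD, and the NGD and SVAG algorithms of LMA, all have this form. A model is *moment-matching* if $\operatorname{Cov}(\xi\mid x)=\overline\Sigma(x)/\eta$. This is the relation that LSR preserves.

**Definition 2.1 (Exact LR).** An LR $\eta$ is *exact* for $\pi$ if $\pi$ is stationary for (3) under some noise model. We denote by $\eta^*$ the supremum of the exact LRs, with $\eta^*=0$ if there are none.

**Exactness as a comparison of test functions.** Write $U\le_{cx}V$ if $\mathbb E\varphi(U)\le\mathbb E\varphi(V)$ for all convex $\varphi$. By approximation, it suffices to check smooth convex $\varphi$ with bounded first and second derivatives. For integrable $U$ and $V$, Strassen's theorem (1965) states that $U\le_{cx}V$ if and only if some Markov kernel $K$ maps the law of $U$ to that of $V$, with each $K(y,\cdot)$ having mean $y$.

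**Lemma 2.2.** *An LR $\eta$ is exact if and only if $X-\eta\nabla F(X)\le_{cx}X$. Every LR below an exact one is exact.*

*Proof.* Necessity is Jensen's inequality. For sufficiency, apply Strassen's kernel after the gradient step. The last claim holds because $t\mapsto\mathbb E\varphi(X-t\nabla F)$ is convex. ∎

**What quadratic test functions see.** The norm identity behind the argument of LMA has the following matrix form (see also Yaida, 2019).

**Proposition 2.3.** *If $\pi$ is stationary for (3), then*

$$\eta\big(\mathbb E[\nabla F\nabla F^\top]+\mathbb E[\xi\xi^\top]\big)=\mathbb E\overline\Sigma. \tag{4}$$

*Hence, if $\overline G>0$, then $\eta^*\le\overline N/\overline G$, and no moment-matching model preserves $\pi$.*

*Proof.* At stationarity, $x_k$, $x_{k+1}$ and $\nabla F(x_k)$ are square integrable, so $\xi_k$ is too. Equating the second moments of $x_k$ and $x_{k+1}$ shows that the left side of (4) is $\mathbb E[X\nabla F^\top+\nabla FX^\top]$. By (2), this equals $\mathbb E\overline\Sigma$. ∎

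So the NSR limits every scaling rule, and it determines how much variance must be removed on average. It remains to see whether the other convex test functions impose further obstructions.

## 3 Related Work

**Finite LR and batch size.** Liu, Ziyin and Ueda (2021) compute finite-LR stationary covariances for quadratic losses. McCandlish et al. (2018) derive an LR that saturates with batch size by optimizing one step on a quadratic model. Corollary 4.3 has the same functional form, but it preserves the entire equilibrium of a general smooth loss.

**Bias of discretized Langevin dynamics.** With moment-matching isotropic Gaussian noise, (3) is the unadjusted Langevin algorithm. Altschuler and Talwar (2022) show that it mixes at the GD rate, but to its own biased equilibrium. Modified integrators and noise corrections reduce the bias to a given order in the step size (Abdulle, Vilmart and Zygalakis, 2014; Vollmer, Zygalakis and Teh, 2016). Ye et al. (2026) recently obtained second order with an estimated covariance.

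**Methods without bias.** Metropolis adjustment changes the mean step, and it needs a step size that shrinks with dimension (Chewi et al., 2021). Two other methods are closer to ours.

The forward–backward scheme of Wibisono (2018) and Salim, Korba and Luise (2020) follows a gradient step with a Wasserstein proximal step for entropy. It preserves the target for $\eta<1/\beta$. Its second step is a deterministic map that depends on the current law, and at equilibrium it undoes the first step. It is therefore not a mean-zero noise.

The proximal sampler (Lee, Shen and Tian, 2021) is an exact Markov chain. Chen et al. (2022) proved that it converges at the rate of the proximal point method. Theorem 4.1 gives the counterpart for explicit GD. To our knowledge, it is the first exactness result for general smooth losses in which the mean update is the gradient step itself.

**Techniques.** Our proofs use Gaussian interpolation and Stein's integration by parts. For their setting in the theory of convex order, see Hargé (2004) and Hirsch, Roynette and Yor (2011). The idea of proving contraction through functional inequalities along an interpolating diffusion comes from Chen et al. (2022). The matrix $A$ in Section 5.1 is the diffusion-plus-curl matrix of Ma, Chen and Fox (2015).

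## 4 Exact SGD for Isotropic Noise

In this section $\overline\Sigma=2TI$ for a temperature $T>0$, and $\pi\propto e^{-F/T}$ has a finite second moment. We assume that $F\in C^2$ and

$$\alpha I\preceq H(x)\preceq\beta I\quad\text{for all }x,$$

where $\alpha$ may be negative. Replacing $x$ by $x/\sqrt T$ and $F$ by $F(\sqrt T\,\cdot)/T$ leaves $\alpha,\beta,\eta$ unchanged. We therefore give the construction, the lemmas and the proofs for $T=1$.

### 4.1 The Construction

Fix $0<\eta\le2/\beta$ and a parameter $m\in[\beta,2/\eta]$. For $0\le t\le\eta$, define

$$U_t=X-t\nabla F(X)+s_tZ,\qquad s_t^2=t(2-mt), \tag{5}$$

and put $M(x)=mI-H(x)\succeq0$. For $0<t<\eta$, let

$$a_t(y)=\mathbb E[M(X)\mid U_t=y].$$

Unless stated otherwise, $m=2/\eta$. Then $s_0=s_\eta=0$, so $U_t$ joins $X$ to its gradient step by a Brownian bridge. One iteration of our SGD takes the gradient step and then runs a diffusion without drift:

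$$Y_0=x_k-\eta\nabla F(x_k),\qquad dY_r=\big(2(\eta-r)\,a_{\eta-r}(Y_r)\big)^{1/2}dW_r,\qquad x_{k+1}=Y_\eta. \tag{6}$$

Since $Y$ is a martingale, this has the form (3). Appendix A.2 defines the transition kernel precisely.

### 4.2 The Construction Preserves the Equilibrium

Let $\rho=\max\{|1-\eta\alpha|,|1-\eta\beta|\}$. This is the usual Lipschitz bound for one GD step.

**Theorem 4.1.** *For every $0<\eta\le2/\beta$, the noise model (6) has the following properties, where $\mu_k$ denotes the law of $x_k$.*

*(i) The law $\pi$ is stationary. In particular, $\eta^*\ge2/\beta$.*

*(ii) For every $x$,*

$$\Big(1-\frac{\eta\beta}2\Big)\frac{\overline\Sigma}{\eta}\preceq\operatorname{Cov}(\xi\mid x)\preceq\Big(1-\frac{\eta\alpha}2\Big)\frac{\overline\Sigma}{\eta},$$

*and $\xi$ is sub-Gaussian with the right side as variance proxy.*

*(iii) If $\alpha>0$, then $\chi^2(\mu_k\|\pi)\le\rho^{2k}\chi^2(\mu_0\|\pi)$.*

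*(iv) If $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi f\le C_P\,\mathbb E|\nabla f|^2$, then*

$$\chi^2(\mu_k\|\pi)\le\exp\Big(-\frac{k\eta(2-\eta\beta)}{\max\{1,\rho^2\}\,C_P/T+\eta/2}\Big)\chi^2(\mu_0\|\pi).$$

**Remark 4.2 (Sharpness).** Integration by parts gives $\mathbb E[\nabla F\nabla F^\top]=T\,\mathbb EH$. Together with (4), this yields

$$\frac2\beta\ \le\ \eta^*\ \le\ \frac2{\lambda_{\max}(\mathbb EH)}\ \le\ \frac{2d}{\operatorname{Tr}\mathbb EH}=\frac{\overline N}{\overline G}.$$

For a quadratic with top eigenvalue $\beta$, we get $\eta^*=2/\beta$. For any strongly convex $F$, adding a linear term moves the minimizer to any chosen $x_0$, and then $\mathbb EH\to H(x_0)$ as $T\to0$. So $\eta$ is exact for all linear tilts of $F$ at all temperatures *if and only if* $\eta H\preceq2I$ everywhere.

The rate in (iii) is also optimal. On a quadratic, the centered coordinate along an eigenvector with eigenvalue $h$ is an eigenfunction of the SGD transition operator. Its eigenvalue is $1-\eta h$ under every noise model.

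Finally, Gaussian noise cannot in general achieve (i) and (ii) for $\eta<2/\beta$, even with a parameter-dependent covariance. It would make $\pi$ a mixture of Gaussians whose covariances are bounded above and below. Such a mixture has a real-analytic density, whereas $F$ need not be analytic.

The next result allows part of the noise to come from data.

**Corollary 4.3 (An exact scaling rule).** *Suppose that at every $x$, the single-example gradient noise $\zeta$ satisfies $\zeta\le_{cx}\sigma Z$. Let each minibatch average $B$ independent examples. If*

$$\eta\le\frac{2}{\beta+\sigma^2/(BT)},$$

*then $\pi$ is preserved by an ordinary minibatch step followed by a mean-zero perturbation, whose law depends only on the new iterate. The bound is sharp for $F=\beta|x|^2/2$ and $\zeta=\sigma Z$.*

The hypothesis holds, for example, if $|\zeta|\le\sigma/3$ almost surely.

### 4.3 Proof Overview

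The main observation is that (5) decreases in convex order.

**Lemma 4.4.** *Let $m\in[\beta,2/\eta]$, and let $\varphi\in C^2$ have bounded first and second derivatives. For $0<t<\eta$,*

$$\frac d{dt}\mathbb E\varphi(U_t)=-t\,\mathbb E\operatorname{Tr}\big[M(X)\nabla^2\varphi(U_t)\big].$$

*In particular, $X-\eta\nabla F(X)+\sqrt{\eta(2-\eta\beta)}\,Z\le_{cx}X$.*

Without the Gaussian term in (5), the same calculation produces $I-tH$ in place of $tM$. That matrix can lose positivity beyond $t=1/\beta$. Adding Gaussian noise and then withdrawing it is what carries the argument to $2/\beta$.

Read backward in $t$, Lemma 4.4 is the Fokker–Planck equation of (6). This gives (i) and (ii). The convergence rates come from the next lemma.

**Lemma 4.5.** *Let $\eta<2/\beta$ and $m=2/\eta$. Let $c_t>0$ be continuous on $(0,\eta)$, and suppose that every bounded $u\in C^1$ satisfies*

$$\operatorname{Var}u(U_t)\le c_t\,\mathbb E\big[(\nabla u^\top a_t\nabla u)(U_t)\big]. \tag{7}$$

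*Then each step of (6) multiplies $\chi^2(\cdot\|\pi)$ by at most $\exp\big(-\int_0^\eta 2t\,c_t^{-1}dt\big)$.*

In the strongly convex case we obtain $c_t=\eta^2/(1-\rho^2)-t^2$, for which this factor is exactly $\rho^2$.

### 4.4 Generating the Noise Locally

The matrix $a_t$ involves an average over $\pi$. Properties (i) and (ii) can also be obtained using only derivatives of $F$ along one path. Set $\tau=\beta^{-1/2}\arccos(1-\eta\beta)$ and, for $0\le r<\tau$,

$$p_r=\frac{1-\cos(\sqrt\beta(\tau-r))}{\beta},\qquad q_r=\frac{\sin(\sqrt\beta(\tau-r))}{\sqrt\beta},\qquad\Gamma_r(x)=\frac{p_r}{q_r}\big(\beta I-H(x)\big).$$

**Proposition 4.6.** *Suppose that $F\in C^3$, that $H\prec\beta I$ everywhere, and that $\eta<2/\beta$. Start from $z_0=x_k$ and an independent $v_0\sim N(0,TI)$, and solve*

$$dz_r=v_r\,dr,\qquad dv_r=-\big(\nabla F(z_r)+\Gamma_r(z_r)v_r\big)dr+\big(2T\,\Gamma_r(z_r)\big)^{1/2}dW_r.$$

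*Then $x_{k+1}=z_\tau$ has the form (3) and satisfies (i) and (ii) of Theorem 4.1.*

## 5 Understanding When Exactness Fails

We now consider other covariances, for which smoothness alone no longer suffices.

### 5.1 General Noise Covariance

Assume that $F\in C^2$ has bounded Hessian. A *flux matrix* is a $\pi$-integrable matrix field $A$ such that $A+A^\top=\overline\Sigma$ and

$$\mathbb E\langle\nabla F,w\rangle=\mathbb E\operatorname{Tr}[(Dw)A] \tag{8}$$

for all bounded $C^1$ vector fields $w$ with bounded Jacobian $Dw$. If the equilibrium satisfies detailed balance, then $A=\overline\Sigma/2$ is a flux matrix.

Define the *local signal* by $S=(HA+A^\top H)/2$. Its mean is $\mathbb E[\nabla F\nabla F^\top]$, so it refines the quantity $\overline G$.

**Theorem 5.1.** *Suppose that a flux matrix exists.*

*(i) If $\eta$ is exact, then $\eta\,\mathbb ES\preceq\mathbb E\overline\Sigma$.*

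*(ii) The LR $\eta$ is exact if some constant matrix $\Sigma_0\succeq0$ satisfies, for $\pi$-almost every $x$,*

$$\Sigma_0\preceq\overline\Sigma(x)\qquad\text{and}\qquad2\eta S(x)\preceq\overline\Sigma(x)+\Sigma_0.$$

For constant covariance, take $\Sigma_0=\overline\Sigma$. The inequality $\eta S\preceq\overline\Sigma$ is then necessary on average and sufficient pointwise. For parameter-dependent covariance, the choice $\Sigma_0=0$ loses a factor of two. The first example shows that this loss is unavoidable.

**Example 5.2 (Skewed equilibria).** Suppose detailed balance holds and $\overline\Sigma(x)$ commutes with $H(x)\preceq\beta I$. Then Theorem 5.1 gives $\eta^*\ge1/\beta$.

Now take $F=x^2/2$ and $\overline\Sigma(x)=(x+\varepsilon)(1-x)$ on $[-\varepsilon,1]$. This Jacobi diffusion has a reversible Beta equilibrium with full support. If $\eta>1+\varepsilon$, then $(1-\eta)X$ leaves the interval with positive probability, which convex order forbids. Hence $1\le\eta^*\le1+\varepsilon$.

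**Example 5.3 (Misaligned noise).** Let $F=x^\top Hx/2$ with $H\succ0$, and let $\overline\Sigma$ be constant. Then $\pi=N(0,C)$, where $HC+CH=\overline\Sigma$, and $A=CH$ is a flux matrix. So $\eta$ is exact if and only if $\eta HCH\preceq\overline\Sigma$.

For $H=\operatorname{diag}(1,2)$ and $\overline\Sigma$ the all-ones matrix, $\det C=1/72>0$ while $\overline\Sigma$ is singular. Hence $\eta^*=0$, although the NSR is positive.

### 5.2 Scale-Invariant Losses

We turn to the setting of LMA. Let $d\ge2$ and $F=\mathcal L+\frac\lambda2|x|^2$ with $\lambda>0$. Assume that $\mathcal L$ and $\overline\Sigma$ are smooth away from the origin and that, for $c>0$,

$$\mathcal L(cx)=\mathcal L(x),\qquad\overline\Sigma(cx)=c^{-2}\overline\Sigma(x),\qquad\overline\Sigma(x)x=0.$$

The noise is degenerate, so Example 5.3 might suggest that $\eta^*=0$. We show otherwise when the noise trace is constant on spheres. This idealizes the nearly constant trace considered by Li, Lyu and Arora (2020). Neither isotropy nor detailed balance is assumed.

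**Theorem 5.4.** *Suppose that $\overline\Sigma$ has rank $d-1$ everywhere and that $|x|^2\operatorname{Tr}\overline\Sigma(x)$ is constant. Then $\pi$ is supported on a sphere $\mathbb S$, and*

$$0<\eta^*\le\frac{\overline N}{\max_{x\in\mathbb S}|\nabla F(x)|^2}.$$

The curvature of the sphere makes up for the missing radial noise. For a convex test function, the tangential Hessian on a sphere controls the integral of the full Hessian inside it.

Our lower bound on $\eta^*$ here depends on the instance, including its dimension. The exact noise may also have a radial component, which amounts to a random weight decay coefficient with mean $\lambda$.

## 6 Conclusion

For isotropic SDE noise, a finite LR does not by itself force any change in the equilibrium. A suitable unbiased noise cancels the discretization error throughout the stable range of GD, and it retains GD's convergence rate. For other covariances, exactness is limited by directional and pointwise forms of the NSR condition. Two problems remain open: finding the sharp value of $\eta^*$ for scale-invariant losses, and determining how cheaply the noise can be generated.

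## A Omitted Derivations in Section 4

We use two published results.

**Superposition principle** (Figalli, 2008; Trevisan, 2016, Theorem 2.5). Let $L_r\varphi=\operatorname{Tr}[D_r\nabla^2\varphi]+\langle b_r,\nabla\varphi\rangle$ have Borel coefficients, with $D_r\succeq0$. Let $(\nu_r)$ be a weakly continuous curve of probability measures on a compact time interval. Suppose that $\iint(|D_r|+|b_r|)\,d\nu_r\,dr<\infty$ and that $\partial_r\nu_r=L_r^*\nu_r$ in distributions. Then the martingale problem for $L_r$ has a solution with continuous paths and marginals $\nu_r$.

**Brascamp–Lieb inequality** (1976). Under a probability density proportional to $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succ0$, every square-integrable $f\in C^1$ satisfies $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$.

### A.1 Proof of Lemma 4.4

Differentiating (5) gives

$$\frac d{dt}\mathbb E\varphi(U_t)=-\mathbb E\langle\nabla F(X),\nabla\varphi(U_t)\rangle+s_t'\,\mathbb E\langle Z,\nabla\varphi(U_t)\rangle.$$

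As a function of $(X,Z)$, the field $\nabla\varphi(U_t)$ is bounded and has bounded derivatives. Since $\mathbb E|\nabla F|<\infty$, we may integrate by parts in each variable:

$$\mathbb E\langle\nabla F(X),\nabla\varphi(U_t)\rangle=\mathbb E\operatorname{Tr}\big[\nabla^2\varphi(U_t)(I-tH(X))\big],$$

$$s_t'\,\mathbb E\langle Z,\nabla\varphi(U_t)\rangle=s_ts_t'\,\mathbb E\Delta\varphi(U_t)=(1-mt)\,\mathbb E\Delta\varphi(U_t).$$

The identity follows from $(1-mt)I-(I-tH)=-tM$.

If $\varphi$ is convex, both $M$ and $\nabla^2\varphi$ are positive semidefinite, so the derivative is nonpositive. Since $\mathbb E\varphi(U_t)$ is continuous on $[0,\eta]$, we get $U_\eta\le_{cx}U_0=X$. The last claim is the case $m=\beta$. ∎

### A.2 Proof of Theorem 4.1 (i) and (ii)

For $0<t<\eta$, Bayes' formula expresses $a_t(y)$ as a ratio of Gaussian convolutions. It is therefore smooth in $(t,y)$, and

$$(2/\eta-\beta)I\preceq a_t(y)\preceq(2/\eta-\alpha)I. \tag{9}$$

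Let $\nu_r$ be the law of $U_{\eta-r}$. By Lemma 4.4, this curve satisfies the hypotheses of the superposition principle with $D_r=(\eta-r)a_{\eta-r}$ and $b_r=0$. Let $Y$ be the resulting process. Its coefficients are bounded, so it is a continuous martingale, with

$$Y_0\overset d=X-\eta\nabla F(X),\qquad Y_\eta\sim\pi,\qquad d\langle Y\rangle_r=2D_r(Y_r)\,dr.$$

By (9), almost surely

$$\eta(2-\eta\beta)I\preceq\langle Y\rangle_\eta\preceq\eta(2-\eta\alpha)I. \tag{10}$$

Let $K(y,\cdot)$ be the conditional law of $Y_\eta$ given $Y_0=y$. For $\nu_0$-almost every $y$, it has mean $y$ and covariance between the bounds in (10). The exponential supermartingale also gives

$$\int e^{\langle w,y'-y\rangle}K(y,dy')\le e^{\eta(2-\eta\alpha)|w|^2/2}\qquad\text{for all }w\in\mathbb R^d.$$

On the exceptional null set, redefine $K(y,\cdot)=N(y,\eta(2-\eta\beta)I)$, which has all three properties.

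The precise meaning of (6) is $x_{k+1}\sim K(x_k-\eta\nabla F(x_k),\cdot)$. The gradient step maps $\pi$ to $\nu_0$, and $K$ maps $\nu_0$ to $\pi$. This proves (i). The displacement under $K$ is $-\eta\xi_k$, so dividing the bounds by $\eta^2$ proves (ii). ∎

### A.3 Proof of Lemma 4.5

Let $P$ be the transition operator of (6). The $\chi^2$-contraction factor is at most the squared norm of $P^*$ on the mean-zero functions in $L^2(\pi)$, which equals that of $P$. Also,

$$\operatorname{Var}_\pi(Pf)=\operatorname{Var}\mathbb E[f(Y_\eta)\mid Y_0].$$

By density, it suffices to bound this quantity for $f\in C_c^\infty$.

Fix $0<\varepsilon<\eta/2$. On $[\varepsilon,\eta-\varepsilon]$, the coefficient $D_r$ is smooth, bounded and uniformly elliptic, by (9). Hence the equation

$$\partial_ru+\operatorname{Tr}[D_r\nabla^2u]=0,\qquad u(\eta-\varepsilon,\cdot)=f$$

has a bounded classical solution. To obtain one, solve on increasing balls with zero boundary values, and pass to a limit using the maximum principle and local Schauder estimates.

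By Itô's formula, $u(r,Y_r)$ is a bounded martingale. Its variance $V(r)$ is absolutely continuous. Since $Y_r$ has the law of $U_{\eta-r}$, inequality (7) gives, for almost every $r$,

$$V'(r)=2\,\mathbb E\big[(\nabla u^\top D_r\nabla u)(r,Y_r)\big]\ge\frac{2(\eta-r)}{c_{\eta-r}}V(r).$$

Conditioning does not increase variance, so Grönwall's inequality gives

$$\operatorname{Var}\mathbb E[f(Y_{\eta-\varepsilon})\mid Y_0]\le V(\varepsilon)\le\exp\Big(-\int_\varepsilon^{\eta-\varepsilon}\frac{2t}{c_t}\,dt\Big)\operatorname{Var}f(Y_{\eta-\varepsilon}).$$

As $\varepsilon\to0$, path continuity gives $f(Y_{\eta-\varepsilon})\to f(Y_\eta)$ in $L^2$, which proves the lemma. ∎

### A.4 Proof of Theorem 4.1 (iii) and (iv)

At $\eta=2/\beta$, both claims follow from the data-processing inequality. So assume $\eta<2/\beta$.

For (iii), we then have $\rho<1$. Apply Brascamp–Lieb to the joint law of $(X,Z)$, whose potential has Hessian $\operatorname{diag}(H,I)$. This gives

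$$\operatorname{Var}u(U_t)\le\mathbb E\big[\nabla u(U_t)^\top Q_t(X)\nabla u(U_t)\big],$$

where

$$Q_t=(I-tH)H^{-1}(I-tH)+s_t^2I=H^{-1}-t^2M.$$

Every eigenvalue $h$ of $H$ satisfies

$$h\Big(\frac2\eta-h\Big)=\frac{1-(1-\eta h)^2}{\eta^2}\ge\frac{1-\rho^2}{\eta^2}.$$

Therefore $H^{-1}\preceq\frac{\eta^2}{1-\rho^2}M$, and so $Q_t\preceq c_tM$ with $c_t=\frac{\eta^2}{1-\rho^2}-t^2$. Conditioning on $U_t$ gives (7). Since $c_t'=-2t$, the factor in Lemma 4.5 is $c_\eta/c_0=\rho^2$.

For (iv), note that $\|I-tH\|\le\max\{1,\rho\}$ and $s_t^2\le\eta/2$. Tensorizing the Poincaré inequalities of $X$ and $Z$ gives

$$\operatorname{Var}u(U_t)\le\big(\max\{1,\rho^2\}C_P+\eta/2\big)\,\mathbb E|\nabla u(U_t)|^2.$$

By (9), inequality (7) holds with the constant $c_t=(\max\{1,\rho^2\}C_P+\eta/2)/(2/\eta-\beta)$. Lemma 4.5 now gives the claim for $T=1$. The rescaling to $T=1$ replaces $C_P$ by $C_P/T$. ∎

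### A.5 Proof of Corollary 4.3

The rescaling to $T=1$ replaces $\sigma^2$ by $\sigma^2/T$. Convex order is preserved under independent sums, so at each $x$ the minibatch noise $\bar\zeta$ satisfies $\bar\zeta\le_{cx}\sigma B^{-1/2}Z$. The assumed bound on $\eta$ says that $\eta^2\sigma^2/B\le\eta(2-\eta\beta)$. Conditioning on $X$ and then using Lemma 4.4, we get

$$X-\eta(\nabla F(X)+\bar\zeta)\ \le_{cx}\ X-\eta\nabla F(X)+\sqrt{\eta(2-\eta\beta)}\,Z\ \le_{cx}\ X.$$

Strassen's theorem supplies the perturbation. In the Gaussian example, a comparison of variances forces $(1-\eta\beta)^2/\beta+\eta^2\sigma^2/B\le1/\beta$, which is the same bound on $\eta$.

For the claim about bounded noise, let $\zeta'$ be an independent copy of $\zeta$, and let $z$ be an independent scalar standard Gaussian. Jensen's inequality gives

$$\zeta\ \le_{cx}\ \zeta-\zeta'\ \overset d=\ \operatorname{sign}(z)(\zeta-\zeta')\ \le_{cx}\ z(\zeta-\zeta')/\mathbb E|z|.$$

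Given $\zeta$ and $\zeta'$, the last vector is a centered Gaussian. Its covariance is at most $\sigma^2I$, because $2/\mathbb E|z|<3$. ∎

### A.6 Proof of Proposition 4.6

The ratio $p_r/q_r=\beta^{-1/2}\tan(\sqrt\beta(\tau-r)/2)$ is nonnegative and bounded on $[0,\tau]$. The coefficients are thus locally Lipschitz with linear growth, so the equation has a unique solution.

The Hamiltonian part of the generator and its Ornstein–Uhlenbeck part in $v$ each integrate to zero against $\pi\otimes N(0,I)$. So this law is a constant solution of the Fokker–Planck equation. By superposition and uniqueness, it is preserved, which proves (i).

Set $Y_r=z_r-p_r\nabla F(z_r)+q_rv_r$. Since $p'=-q$ and $q'=\beta p-1$, the drift of $Y$ is

$$v+q\nabla F-pHv+(\beta p-1)v-q\nabla F-q\Gamma v=\big(p(\beta I-H)-q\Gamma\big)v=0.$$

Thus $Y$ is a martingale from $Y_0=x_k-\eta\nabla F(x_k)+q_0v_0$ to $Y_\tau=z_\tau$, where $q_0^2=\eta(2-\eta\beta)$. Its quadratic variation is $\int_0^\tau2pq(\beta I-H)\,dr$. Since $\int_0^\tau2pq\,dr=\eta^2$, this lies between $0$ and $\eta^2(\beta-\alpha)I$. Adding the initial Gaussian covariance $q_0^2I$ gives the bounds in (10), and (ii) follows as in A.2. ∎

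## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 5.1

By truncation, (8) extends to $w=Q\nabla F$ for any constant symmetric matrix $Q$. This gives $\mathbb E[\nabla F^\top Q\nabla F]=\mathbb E\operatorname{Tr}[QS]$, so $\mathbb ES=\mathbb E[\nabla F\nabla F^\top]$. Part (i) now follows from (4).

For (ii), set

$$U_t=X-t\nabla F(X)+\sqrt{t(1-t/\eta)}\,\Sigma_0^{1/2}Z.$$

Repeat the calculation of A.1, using (8) for the integration by parts in $X$. It gives

$$\frac d{dt}\mathbb E\varphi(U_t)=-\mathbb E\operatorname{Tr}\Big[\nabla^2\varphi(U_t)\Big(\tfrac12\overline\Sigma(X)-tS(X)-\big(\tfrac12-\tfrac t\eta\big)\Sigma_0\Big)\Big].$$

The inner matrix is affine in $t$. The two hypotheses say that it is positive semidefinite at $t=0$ and at $t=\eta$, so it is positive semidefinite in between. Hence $U_\eta\le_{cx}X$, and Lemma 2.2 applies. ∎

### B.2 Proof of Theorem 5.4

**The equilibrium.** Write $n_0=|x|^2\operatorname{Tr}\overline\Sigma(x)$. Since $\overline\Sigma x=0$ and $\langle x,\nabla\mathcal L\rangle=0$, Itô's formula gives

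$$\frac d{dt}|X_t|^2=-2\lambda|X_t|^2+\frac{n_0}{|X_t|^2}.$$

So $\pi$ is supported on the sphere $\mathbb S=\{|x|^2=R\}$ with $R^2=n_0/(2\lambda)$, and $\overline N=2\lambda R$. On $\mathbb S$, the SDE is a smooth elliptic diffusion. Hence $\pi$ has a density bounded above and below by positive constants.

**Upper bound.** If $\eta$ is exact, convex order forces $X-\eta\nabla F(X)$ to lie in the ball bounded by $\mathbb S$. By continuity, every $x\in\mathbb S$ then satisfies

$$R-2\eta\lambda R+\eta^2|\nabla F(x)|^2\le R.$$

This is the stated bound.

**Lower bound.** Rescale so that $\mathbb S$ is the unit sphere. On it, write $b(\theta)=\nabla F(\theta)=\lambda\theta+g(\theta)$, where $g$ is smooth and tangent. Let $\varphi$ be smooth and convex. Below, $\eta$ is small, and the constants $c,C>0$ depend on the instance but not on $\varphi$ or $\eta$.

Let $\Delta_\perp\varphi(y)\ge0$ be the trace of $\nabla^2\varphi(y)$ on $y^\perp$, and define

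$$J(r)=\int_{\mathbb S}\Delta_\perp\varphi(r\theta)\,d\theta,\qquad\Lambda(r)=\int_{\mathbb S}\Delta\varphi(r\theta)\,d\theta.$$

In polar coordinates, $\Delta_\perp\varphi=r^{-2}\Delta_{\mathbb S}\varphi+(d-1)r^{-1}\partial_r\varphi$. The divergence theorem therefore gives

$$J(r)=(d-1)r^{-d}\int_0^r\Lambda(u)u^{d-1}du.$$

Put $r_t=1-\lambda t$. For $r\in[r_\eta,1]$, it follows that $J(r)\ge c\int_{r_\eta}^r\Lambda(u)\,du$. Integrating in $r$,

$$\int_{r_\eta}^1(1-r)\Lambda(r)\,dr\le C\int_{r_\eta}^1J(r)\,dr. \tag{11}$$

Now let $f(t)=\mathbb E\varphi(\theta-tb(\theta))$ with $\theta\sim\pi$, and let $y_{t,s}=r_t\theta-st\,g(\theta)$ for $s\in[0,1]$. Then

$$f'(t)=-\mathbb E\langle b,\nabla\varphi(r_t\theta)\rangle+t\int_0^1\mathbb E\big[b^\top\nabla^2\varphi(y_{t,s})\,g\big]\,ds. \tag{12}$$

For the first term, apply (2) to $\psi(x)=\varphi(r_tx)$. Tangential ellipticity gives

$$\mathbb E\langle b,\nabla\varphi(r_t\theta)\rangle=\tfrac{r_t}2\,\mathbb E\operatorname{Tr}\big[\overline\Sigma(\theta)\nabla^2\varphi(r_t\theta)\big]\ge cJ(r_t). \tag{13}$$

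For the second term, note that $\langle g,y_{t,s}\rangle=-st|g|^2$, so the radial component of $g$ at $y_{t,s}$ is $O(t)$. Since $\nabla^2\varphi\succeq0$, at that point we have

$$g^\top\nabla^2\varphi\,g\le C(\Delta_\perp\varphi+t^2\Delta\varphi),\qquad b^\top\nabla^2\varphi\,b\le C\Delta\varphi.$$

For $t\le\eta\le1$, the Cauchy–Schwarz inequality then gives

$$t\,|b^\top\nabla^2\varphi\,g|\le t\big(\eta^{1/2}\,b^\top\nabla^2\varphi\,b+\eta^{-1/2}\,g^\top\nabla^2\varphi\,g\big)\le C\sqrt\eta\,\big(\Delta_\perp\varphi+t\Delta\varphi\big). \tag{14}$$

Fix $s$. At $t=0$, the map $(t,\theta)\mapsto y_{t,s}$ is the inclusion of $\mathbb S$, and its $t$-derivative has normal component $-\lambda$. By the inverse function theorem and compactness, for small $\eta$ it is injective on $[0,\eta]\times\mathbb S$ with Jacobian bounded below, uniformly in $s$. Moreover $|y_{t,s}|^2=r_t^2+s^2t^2|g|^2$, so

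$$\lambda t/2\le1-|y_{t,s}|\le\lambda t.$$

In particular, the image lies in the shell $\{r_\eta\le|y|\le1\}$.

Integrate (12) over $t\in[0,\eta]$, use (13), and apply this change of variables to (14). Together with (11), this gives

$$f(\eta)-f(0)\le-c\int_{r_\eta}^1J\,dr+C\sqrt\eta\int_{r_\eta}^1\big(J+(1-r)\Lambda\big)\,dr\le\big(-c+C'\sqrt\eta\big)\int_{r_\eta}^1J\,dr.$$

For all small $\eta$, the right side is nonpositive for every smooth convex $\varphi$. Lemma 2.2 gives $\eta^*>0$. ∎
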